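# How many aggregation trees can be tried? Sharp limits for FDR control with sparse Gaussian signals

Claude

*Autonomous unpublished manuscript*

## Abstract

DART2 (Xie and Li, 2024) gains power from one aggregation tree, and its authors suggest that trying several orderings of the hypotheses may gain more. We determine how many trees any procedure can try while keeping the false discovery rate (FDR) at level $\alpha$. The statistics are independent and Gaussian, and the nodes have equal size. The alternatives are sparse and lie in many nodes, and their largest strength diverges but stays below the boundary for testing without a tree. Let $G$ be the total evidence in these nodes beyond the cost of locating them, assumed to be of its largest possible order.

Suppose that the procedure sees $B$ trees, one of them helpful. The threshold for finding a positive fraction of the alternatives with probability tending to one is then $\log B\sim G$, and we obtain the exact asymptotic optimal sensitivity. Suppose instead that it sees a single tree, which may have been picked from $B$ candidates after looking at the data. The threshold then drops to $\log B\sim\alpha G$. Two algorithms reach these thresholds, and they control the FDR in finite samples for all means and all candidate trees.

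## 1 Introduction

Large testing problems often come with ancillary information about which hypotheses share their null or alternative status. DART (Li et al., 2023) encodes it in an aggregation tree and pools the statistics within nodes. DART2 (Xie and Li, 2024) adds a refining stage, intended to preserve FDR control when the tree is misleading. Both treat the tree as fixed. Yet each choice of distance or ordering gives a different tree, and Xie and Li close their paper by proposing to try multiple random orderings. A large collection may contain a helpful tree. It will also contain trees that group large null statistics by chance.

Three lines of work bear on this problem. The first learns from ancillary information while restricting what the learner sees, through masking or cross-weighting (Lei and Fithian, 2018; Ignatiadis and Huber, 2021). The closest result there is due to Li and Barber (2019), who bound the FDR inflation caused by data-driven weights through the Rademacher complexity of the weight class. The second corrects inference for the information used in a selection (Rogers et al., 2016; Esposito et al., 2019; Russo and Zou, 2020; Banerjee, 2026). For a choice among $B$ trees, the standard correction is to work at level $\alpha/B$, which in our setting tolerates only polynomially many trees (Section 3). The third finds the sharp limits of multiple testing without ancillary information (Arias-Castro and Chen, 2017; Abraham et al., 2024). To our knowledge, the optimal power after a search over trees has not been determined.

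We study it for sparse Gaussian signals that can be discovered only with a tree, under condition (1) below. The answer depends on the total excess evidence $G$, and on whether the search is disclosed to the procedure.

- *A disclosed search can include $e^{(1+o(1))G}$ trees.* Each alternative owns an explicit share of $G$, which we call its credit. A list of $B$ trees can conceal the alternatives with the smallest credits, up to a total of $\log B$. It can conceal no larger number.
- *A hidden search can include only $e^{(\alpha+o(1))G}$ trees.* The procedure now receives the chosen tree alone. The loss occurs even when that tree is helpful and was chosen without the data, because the procedure cannot verify this. The level $\alpha$ enters the boundary at first order, whereas the boundary without a tree does not depend on a fixed $\alpha$.

Section 2 gives the model, the algorithms and the theorems. Section 3 works through examples, and Section 4 discusses the scope of the results. The Appendix contains the proofs.

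## 2 Methods

### 2.1 Hypotheses and aggregation trees

Let $T_i\sim N(\theta_i,1)$, $i\in[m]$, be independent, with p-values $p_i=\bar\Phi(T_i)$. The null set is $\Omega_0=\{i:\theta_i\le0\}$, its complement is $\Omega_1$, and $m_1=|\Omega_1|$. A rejection set $R$ has FDR $\mathrm E\{|R\cap\Omega_0|/(|R|\vee1)\}$ and sensitivity $\mathrm E|R\cap\Omega_1|/m_1$. Procedures may be randomized, with coins independent of the data and of the choice of tree.

We fix a tree shape whose top layer has $N$ nodes of $K$ leaves each, so $m=NK$. With $L$ layers and $M$ children per node, $K=M^{L-1}$. A *tree* is then an ordering of the hypotheses, that is, a bijection $t:[N]\times[K]\to[m]$. Its *nodes* are the sets $t(\{j\}\times[K])$. Our impossibility results allow a procedure to use the whole ordering, and hence every layer.

**Definition 1 (Helpful tree).** A *profile* is a nonnegative $n\times K$ matrix $\vartheta$. Draw a uniform tree $t$ and an independent uniform injection $\iota:[n]\to[N]$. Put $\theta_{t(\iota(j),l)}=\vartheta_{jl}$, and let all other means be zero. We call $(\theta,t)$ a *helpful pair*. The nodes indexed by $\iota([n])$ are its *signal nodes*, and their union $\Sigma$ has $s=nK$ elements.

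The random labels only keep a procedure from knowing the answer in advance. Signal nodes may contain nulls and alternatives of different strengths. Put
$$x_i=\theta_i^2/2,\qquad x=\max_i x_i,\qquad \lambda=\log(N/n).$$
Here $x_i$ measures the evidence in hypothesis $i$, and $\lambda$ is the cost of locating a signal node.

**Definition 2 (Credits).** For $v\in[0,\infty)^K$ and $h>0$, let $\mathrm{cr}(v,h)=(v_l\wedge w)_{l\le K}$, where $w\ge0$ makes the coordinates sum to $(\sum_l v_l-h)_+$. In each node $S$ of a helpful pair, the *credits* are $(a_i)_{i\in S}=\mathrm{cr}((x_i)_{i\in S},\lambda)$. Put
$$G=\sum_i a_i=\sum_S\Big(\sum_{i\in S}x_i-\lambda\Big)_+,\qquad 
f(\xi)=\frac1{m_1}\max\Big\{|D|:D\subset\Omega_1,\ \sum_{i\in D}a_i\le\xi\Big\}.$$

The map $\mathrm{cr}$ is the constrained equal awards rule for dividing a sum among claimants (see Aumann and Maschler, 1985). Both $G$ and $f$ depend only on the profile and $N$.

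**Definition 3 (Searches).**

- In a *disclosed search*, the procedure receives $T$ and a list $t_1,\dots,t_B$. It is *valid* if its FDR is at most $\alpha$ for every $\theta\in\mathbb R^m$ and every fixed list. Its power is evaluated at a helpful pair $(\theta,t)$, in the worst case over lists containing $t$. These lists may be random and may depend on $(\theta,t)$, but not on the noise.
- In a *hidden search*, the procedure receives $T$, the number $B$, and one tree. It is *valid* if its FDR is at most $\alpha$ for every $\theta\in\mathbb R^m$, every fixed list of $B$ trees, and every possibly randomized rule that picks the tree from the list after seeing $T$. Its power is evaluated when it is handed the tree of a helpful pair.

The level $\alpha\in(0,1)$ is fixed. All asymptotic statements concern sequences for which, with fixed $\delta\in(0,1)$ and $\varphi\in(0,\infty)$,
$$n\to\infty,\qquad x\to\infty,\qquad x\le(1-\delta)\lambda,\qquad G\ge\delta sx,\qquad \frac{\log B}{G}\to\varphi. \tag{1}$$
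Since $G\le m_1x$, we have $\delta s\le m_1\le s$ and $G\asymp sx$. Also $K\ge2$, and $K$ may be fixed or growing. The third condition places every alternative below the boundary $\sqrt{2\log(m/m_1)}$ for testing without a tree. The fourth says that aggregation helps a positive fraction of them.

### 2.2 Algorithms

As in DART2, there are two stages. Neither needs to know the profile or the sparsity. We measure the observed evidence by
$$z_i=\{y_i-2\log(1+y_i)\}_+,\qquad y_i=\log(1/p_i).$$
The variable $e^{z_i}/2$ is a calibrated e-value in the sense of Vovk and Wang (2021).

#### Screening stage

This stage produces weights $u_i\ge0$ satisfying
$$\mathrm E\sum_{i\in\Omega_0}u_i\le\alpha. \tag{2}$$

**Algorithm 1 (Disclosed search).** Start from $A_0=\emptyset$. For $\ell=1,\dots,\lceil\log m\rceil$:

1. Call a node *anchored* if it meets $A_{\ell-1}$, and *free* otherwise. A *candidate* is a possibly empty collection of nodes from one listed tree. If it has $k_0$ free nodes, $k_1$ anchored nodes and union $D$, its *gain* is
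$$\sum_{i\in D\setminus A_{\ell-1}}z_i-2K(k_0+k_1)-\log\binom N{k_0}-\log\binom{|A_{\ell-1}|}{k_1}.$$
2. Take the candidate of largest gain, breaking ties in a fixed order, and put $A_\ell=A_{\ell-1}\cup D$.
3. For $i\in A_\ell\setminus A_{\ell-1}$, let $c_{i\ell}$ be the supremum of the values of $p_i$ for which $i$ would belong to $A_\ell$, with the other p-values held fixed. Put
$$u_i=\frac{\alpha}{\ell(\ell+1)|A_\ell|}\cdot\frac12\sqrt{\frac{c_{i\ell}}{p_i}}.$$

Hypotheses that never enter have $u_i=0$.

The penalty for free nodes is of the type studied by Abramovich et al. (2006). Step 3 conditions on selection, as in Fithian et al. (2014).

**Algorithm 2 (Hidden search).** The inputs are one tree, an information budget $I\ge0$ and a tuning constant $\eta\in(0,1)$.

1. For each node put $Z_S=\sum_{i\in S}z_i-2K$. Let $\hat k$ be the largest $k\in[N]$ such that at least $k$ nodes have $Z_S\ge\log(N/k)$, or $1$ if there is none. Put $\hat h=\log(N/\hat k)$.
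2. In each node put $(\hat a_i)_{i\in S}=\mathrm{cr}((z_i)_{i\in S},\hat h+2K)$.
3. Put $u_i=\alpha\hat a_i/W$, where
$$W=\max\Big\{\frac{I+1}{1-\eta},\frac\Psi\eta\Big\},\qquad 
\Psi=\hat k+\sum_S\log\big(1+2^Ke^{-(\hat h-Z_S)_+}\big).$$

The term $\Psi$ covers the credit that nulls receive under a fixed tree. Choosing the tree from the data adds at most $I+1$ in expectation. This charge is paid once and shared among all discoveries.

#### Refining stage

We use one of two rules.

- *Step-up rule.* Find the largest $k\ge1$ such that at least $k$ weights are at least $1/k$, and reject those hypotheses. If there is no such $k$, reject nothing.
- *Randomized rule.* Put $q=\min\{1,(1-\eta)\sum_i u_i\}$. If $q>0$, let $\gamma\in(0,q]$ solve $\sum_i(u_i\wedge\gamma)=q$. With probability $q-\gamma$, reject each $i$ independently with probability $\rho_i=\min(1,u_i/\gamma)$. In all other cases reject nothing.

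The first rule is the e-value version of the procedure of Benjamini and Hochberg (1995), due to Wang and Ramdas (2022). It is applied here to the compound e-values $mu_i/\alpha$ (Ignatiadis et al., 2024). The second is related to the stochastic rounding of Xu and Ramdas (2023).

**Theorem 1 (Finite-sample FDR control).** *Let $N$, $K$, $B$ and $\theta\in\mathbb R^m$ be arbitrary, and use either refining rule.*

*(a) Algorithm 1 has FDR at most $\alpha$ for every fixed list.*

*(b) Algorithm 2 has FDR at most $\alpha$ for every random tree whose mutual information with $T$ is at most $I$. In particular, with $I=\log B$ it is valid for a hidden search.*

### 2.3 Optimal power

**Theorem 2 (Disclosed search).** *Assume (1), and write $f_B=f(\log B)$.*

*(a) At any fixed level, Algorithm 1 with the step-up rule rejects at least $(1-f_B-o_P(1))m_1$ alternatives, uniformly over lists containing the helpful tree.*

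*(b) For each $\epsilon\in(0,1)$ there is a random list containing the helpful tree for which every valid procedure satisfies*
$$\mathrm P\{|R\cap\Omega_1|\ge(1-f_B+\epsilon)m_1\}\le\alpha+o(1).$$

*(c) The optimal sensitivity of a valid procedure is*
$$1-(1-\alpha)f_B+o(1).$$

If $\varphi<1$, then $1-f_B\ge(G-\log B)/(m_1x)\ge\delta(1-\varphi)-o(1)$. If $\varphi>1$, then eventually $f_B=1$. So the threshold is $\varphi=1$. The extra $\alpha f_B$ in (c), compared with (a), arises because a procedure may reject everything with probability close to $\alpha$.

**Theorem 3 (Hidden search).** *Assume (1), and put*
$$\kappa=\begin{cases}1,&\varphi\le\alpha,\\ \alpha/\varphi,&\alpha<\varphi<1,\\ \alpha,&\varphi\ge1.\end{cases}$$

*(a) Let $\bar a=\max_i a_i$. For each $\epsilon>0$, Algorithm 2 with $I=\log B$ and the randomized rule satisfies*
$$\liminf\mathrm P\{|R\cap\Omega_1|\ge(1-\epsilon)G/\bar a\}\ge\min\{1,(1-\eta)^2\alpha/\varphi\}.$$
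*If all alternatives have the same credit and $\varphi<(1-\eta)\alpha$, the step-up rule has sensitivity tending to one.*

*(b) For each $\epsilon>0$, every valid procedure satisfies $\mathrm P(|R|\ge\epsilon m_1)\le\kappa+o(1)$.*

*(c) For each $\epsilon\in(0,\delta)$, the supremum of $\mathrm P(|R\cap\Omega_1|\ge\epsilon m_1)$ over valid procedures tends to $\kappa$. If all alternatives have the same credit, the optimal sensitivity also tends to $\kappa$.*

The reason for (b) is that, when $\varphi<1$, a search can replace almost a fraction $\varphi$ of the signal nodes by groups of nulls. It can do so without changing the joint law of the statistics and the reported tree at all.

## 3 Examples

#### Equal signals

Fix $K\ge2$ and $\beta\in(0,1)$. Let $m_1\sim m^{1-\beta}$ alternatives fill whole nodes, with common mean $\sqrt{2r\log m}$ and $\beta/K<r<\beta$. For $\beta>K/(K+1)$ this lies in the sparsity range assumed by Xie and Li (2024). All credits are equal, and $G\sim(r-\beta/K)m_1\log m$. At $\alpha=0.05$, the limiting optimal sensitivities are as follows.

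| $\varphi$ | 0.05 | 0.1 | 0.5 | $\ge1$ |
|---|---|---|---|---|
| Disclosed search | 0.9525 | 0.905 | 0.525 | 0.05 |
| Hidden search | 1 | 0.5 | 0.1 | 0.05 |

The second row starts higher because that procedure is handed the helpful tree and need not find it. If $\log B\sim\xi m_1\log m$, the thresholds are $r=\beta/K+\xi$ and $r=\beta/K+\xi/\alpha$, provided these lie below $\beta$.

#### A partly misleading tree

Take $K=2$ in the previous example, and pair a fixed fraction $\tau\in(0,1)$ of the alternatives with nulls. These alternatives have credit zero, so $G\sim(1-\tau)(r-\beta/2)m_1\log m$. The optimal sensitivity in a disclosed search tends to $\alpha+(1-\alpha)(1-\tau)(1-\varphi)_+$.

#### Unequal signals

Let $K=3$, and give each signal node the evidence vector $(0.9,0.9,0.1)\lambda$. Its credits are $(0.4,0.4,0.1)\lambda$. Then $f_B\to\min\{3\varphi,(1+3\varphi)/4,1\}$. The list first conceals the weak member of each node, and then conceals whole nodes.

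#### Comparison with simpler approaches

Suppose that we protect against a hidden search by using any single-tree procedure with FDR at most $\alpha/B$ for all $\theta$. If an alternative $i$ is changed to $\theta_i=0$, it is rejected with probability at most $m/B$. The Kullback–Leibler divergence between the two models is $x_i\le\log m$. For $B>m$, data processing therefore gives
$$\mathrm P(i\in R)\le\frac{\log(2m)}{\log(B/m)}$$
in the original model. This approach has no power once $\log B/\log m\to\infty$. In the first example, Algorithm 2 keeps full sensitivity with $\log B$ of order $m^{1-\beta}\log m$.

A procedure that only draws its own random orderings is a disclosed-search procedure that ignores its list. Theorem 2 with $\varphi>1$ bounds its sensitivity by $\alpha+o(1)$, however many orderings it draws. This special case agrees with the bounds of Abraham et al. (2024).

## 4 Discussion

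Under (1), random orderings alone add nothing to the asymptotically attainable power, but a helpful tree remains useful among exponentially many others. The admissible exponent is $G$ when all candidates are reported, and $\alpha G$ when only the chosen one is.

The impossibility proofs use only mean vectors that are permutations of the given one. They therefore also cover procedures whose FDR is at most $\alpha+o(1)$ uniformly over these vectors and over searches.

The results have limits. Validity uses independent statistics. Optimality also uses (1), which excludes bounded signal strength and alternatives discoverable without a tree. For a hidden search with unequal credits, we determine the threshold and the optimal success probability, but we only bound the optimal sensitivity between $\kappa G/(\bar am_1)-o(1)$ and $\kappa+o(1)$. Finally, the constants in the algorithms were chosen for short proofs, Algorithm 1 reads its entire list, and we make no claim about power at moderate $m$.

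## Appendix: Proofs

### A.1 Proofs of main theorems

We need three lemmas, which are proved in Section A.2.

**Lemma 1.**

*(a) The evidence $z_i$ is nonincreasing in $p_i$, and $\mathrm Ee^{z_i}\le2$ for $i\in\Omega_0$.*

*(b) Under (1), both $\sum_{i\in\Sigma}|z_i-x_i|$ and $\sum_{i\in\Sigma}|T_i^2/2-x_i|$ are $O_P(s\sqrt x)$, and hence $o_P(G)$.*

*(c) $\|\mathrm{cr}(v,h)-\mathrm{cr}(v',h')\|_1\le3\|v-v'\|_1+|h-h'|$.*

*(d) $f(c\xi)\ge cf(\xi)-1/m_1$ for $c\in(0,1)$.*

**Lemma 2.** *In Algorithm 1, fix all p-values except $p_i$. The values of $p_i$ for which $i\in A_\ell\setminus A_{\ell-1}$ form an interval. If it is nonempty, its right endpoint is $c_{i\ell}$, and $A_\ell$ is constant on it.*

Both impossibility results use the following random list. Let $H\subset[n]\times[K]$ be a set of cells of the profile, and let $J$ be the set of rows wholly contained in $H$. Put
$$\mathrm{cost}(H)=\sum_{j\in J}\Big(\sum_l\vartheta_{jl}^2/2-\lambda\Big)_++\sum_{(j,l)\in H,\ j\notin J}\vartheta_{jl}^2/2.$$

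1. Draw a uniform injection $\iota:[n]\setminus J\to[N]$. Fill the slots $(\iota(j),l)$ with $(j,l)\notin H$ by uniformly chosen distinct hypotheses. Let $U$ be the set of these hypotheses.
2. Let $t_1,\dots,t_B$ be independent uniform completions of this partial ordering. Write $\mathcal S$ for the outcome of steps 1 and 2.
3. Draw $b$ uniformly from $[B]$, and extend $\iota$ uniformly to an injection on $[n]$. Write $\omega=(b,\iota|_J)$. Define $\theta(\omega)$ from $t_b$ and $\iota$ as in Definition 1, and draw $T$ with this mean.

For every $H$, the tree $t_b$ and the injection $\iota$ are independent and uniform. So $(\theta(\omega),t_b)$ is a helpful pair. Its set $\Sigma$ is the disjoint union of $U$ and
$$F=F(\omega)=\{t_b(\iota(j),l):(j,l)\in H\}.$$

**Lemma 3.** *Assume (1), and fix $c>0$. Suppose that $\mathrm{cost}(H)\le\log B-cG$, and let $D\subset[m]$ be a random set that is conditionally independent of $\omega$ given $(\mathcal S,T)$. Then, uniformly in $H$ and $D$,*
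$$\mathrm E\frac{|D\cap F|}{\sqrt{s(|D|\vee1)}}\to0.$$

**Proof of Theorem 1.** We first show that (2) implies FDR control. Under the step-up rule, $1\{i\in R\}/(|R|\vee1)\le u_i$.

For the randomized rule, let $X$ be a sum of independent Bernoulli variables with $\mathrm EX=\mu>0$. Then
$$\mathrm E\frac1{1+X}=\int_0^1\mathrm Ev^X\,dv\le\int_0^1e^{-\mu(1-v)}\,dv\le\frac1\mu.$$
If $q=\gamma$, nothing is rejected. Otherwise $\sum_{j\ne i}\rho_j\ge q/\gamma-1>0$, so given the weights,
$$\mathrm E\frac{1\{i\in R\}}{|R|\vee1}\le\frac{(q-\gamma)\rho_i}{q/\gamma-1}=\gamma\rho_i\le u_i.$$
In both cases we sum over $\Omega_0$. It remains to prove (2).

(a) Fix a null $i$. Condition on the other p-values and on $i\in A_\ell\setminus A_{\ell-1}$. By Lemma 2, this fixes $A_\ell$ and restricts $p_i$ to an interval with right endpoint $c=c_{i\ell}$.

The density of $p_i$ is nondecreasing because $\theta_i\le0$, while $\frac12\sqrt{c/p}$ is decreasing in $p$. The conditional mean of $\frac12\sqrt{c/p_i}$ is therefore at most its uniform average on that interval. This is at most its uniform average on $(0,c)$, which is $1$. Hence
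$$\mathrm E\sum_{i\in\Omega_0}u_i\le\sum_{\ell}\frac{\alpha}{\ell(\ell+1)}\,\mathrm E\frac{|\Omega_0\cap A_\ell|}{|A_\ell|\vee1}\le\alpha.$$

(b) First fix a tree $t$ and $k\in[N]$, and put $h=\log(N/k)$. Let $V_k$ and $\Psi_k$ be the values of $\sum_{i\in\Omega_0}\hat a_i$ and $\Psi$ computed with $k$ in place of $\hat k$. For each node put
$$d_S=\Big(h+2K-\sum_{i\in S\cap\Omega_1}z_i\Big)_+\ \ge\ (h-Z_S)_+.$$
The total credit of the nulls in $S$ is at most $\sum_{i\in S\cap\Omega_0}z_i$, and also at most $(Z_S-h)_+$. It is therefore at most $(\sum_{i\in S\cap\Omega_0}z_i-d_S)_+$.

Condition on the alternative statistics. By Lemma 1(a), the exponential of the last quantity has mean at most $1+2^Ke^{-d_S}$. The nodes are independent, and $\Psi_k\ge k+\sum_S\log(1+2^Ke^{-d_S})$. Thus $\mathrm Ee^{V_k-\Psi_k}\le e^{-k}$. Consequently $\Delta(T,t)=\max_k(V_k-\Psi_k)_+$ satisfies
$$\mathrm Ee^{\Delta(T,t)}\le1+\sum_{k\ge1}e^{-k}<2\qquad\text{for every fixed }t. \tag{3}$$

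Now let the tree $\hat t$ be random. We use the Donsker–Varadhan inequality $\mathrm E_Pg\le\mathrm{KL}(P\|P')+\log\mathrm E_{P'}e^g$, as Russo and Zou (2020) do. Take $P$ to be the law of $(T,\hat t)$ and $P'$ the product of its marginals. Then (3) gives $\mathrm E\Delta(T,\hat t)\le I+1$. Finally,
$$\sum_{i\in\Omega_0}u_i\le\alpha\frac{\Delta+\Psi}W\le\alpha(1-\eta)\frac{\Delta}{I+1}+\alpha\eta,$$
which proves (2). A tree chosen from a fixed list has entropy at most $\log B$, and this bounds its mutual information with $T$. ∎

**Proof of Theorem 2.** (a) Condition on $\theta$ and the list. Fix an integer $Q$ and consider the first $Q$ rounds. Let $\Gamma_\ell$ be the winning gain in round $\ell$. It is nonnegative, since the empty candidate has gain zero. Constants $C$ and $c$ below may depend on $Q$.

*Step 1: the gains are not too large.* For any deterministic sequence of $Q$ candidates, define the sets $A_\ell$ and the counts $k_{0\ell},k_{1\ell}$ as in the algorithm, and put
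$$Y=\sum_{i\in A_Q\setminus\Sigma}z_i-\sum_{\ell\le Q}\Big\{K(k_{0\ell}+k_{1\ell})+\log\binom N{k_{0\ell}}+\log\binom{|A_{\ell-1}|}{k_{1\ell}}\Big\}.$$
Given $A_{\ell-1}$, at most $B\binom N{k_0}\binom{|A_{\ell-1}|}{k_1}$ candidates have counts $(k_0,k_1)$. Apply Lemma 1(a) and sum over the rounds from last to first. The sum of $\mathrm Ee^Y$ over all sequences is at most
$$\Big\{B\sum_{k_0,k_1\ge0}(2/e)^{K(k_0+k_1)}\Big\}^Q\le(15B)^Q.$$
Hence $\max Y\le Q\log B+O_P(1)$.

For the sequence that the algorithm selects, $\sum_\ell\Gamma_\ell+|A_Q|\le Y+\sum_{i\in\Sigma}z_i$. By Lemma 1(b), with probability tending to one,
$$\sum_{\ell\le Q}\Gamma_\ell+|A_Q|\le Q\log B+2sx.$$
On this event,
$$|A_Q|\le Csx,\qquad \min_{\ell\le Q}\Gamma_\ell\le\log B+2sx/Q. \tag{4}$$

*Step 2: every gain covers the unscreened credit.* In round $\ell\le Q$, consider the following candidate from the helpful tree. It consists of all anchored signal nodes and all free signal nodes with $\sum_{i\in S}x_i>\lambda$. Since $k_0+k_1\le n$ and $k\log(en/k)\le n$, its penalties satisfy
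$$2K(k_0+k_1)\le2s,\qquad\log\binom N{k_0}\le k_0\lambda+n,\qquad\log\binom{|A_{\ell-1}|}{k_1}\le n\log(CKx)+n.$$
Apart from $k_0\lambda$, all these terms are $o(sx)$.

Replace $z_i$ by $x_i$, using Lemma 1(b). Each chosen free node contributes $\sum_{i\in S}x_i-\lambda=\sum_{i\in S}a_i$, and the other free nodes have no credit. Each unscreened member of an anchored signal node contributes $x_i\ge a_i$. Therefore $\Gamma_\ell\ge\sum_{i\notin A_{\ell-1}}a_i-o_P(G)$. By (4),
$$\sum_{i\notin A_Q}a_i\le\log B+2sx/Q+o_P(G). \tag{5}$$

*Step 3: refining loses little credit.* Call $i$ *good* if it enters in a round $\ell\le Q$ and $p_i\le x^{-3}c_{i\ell}$. The derivative of $-\log\bar\Phi(v)$ is at least $v$. So, for any fixed $c'>0$, the event $\{x^{-3}c'<p_i\le c',\ T_i\ge\theta_i/2\}$ confines $T_i$ to an interval of length at most $6\log x/\theta_i$.

The thresholds $c_{i\ell}$ do not depend on $p_i$. Hence, uniformly over $i$ with $\theta_i\ge x^{1/4}$,
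$$\mathrm P(i\in A_Q,\ i\text{ is not good})\le Q\{\bar\Phi(\theta_i/2)+6\log x/\theta_i\}\to0.$$
Hypotheses with $\theta_i<x^{1/4}$ have total credit at most $s\sqrt x$. Thus the members of $A_Q$ that are not good have total credit $o_P(G)$.

By (4), every good hypothesis has $u_i\ge c\sqrt x/s$. If there are at least $s/(c\sqrt x)$ of them, the step-up rule rejects them all. If there are fewer, their total credit is at most $s\sqrt x/c=o(G)$. So (5) holds with $R$ in place of $A_Q$. Since $Q$ is arbitrary and $\varphi>0$,
$$\sum_{i\notin R}a_i\le(1+o_P(1))\log B.$$
The definition of $f$ and Lemma 1(d) give $|\Omega_1\setminus R|\le(f_B+o_P(1))m_1$. None of the bounds depends on the list.

(b) Sort the cells of the profile by increasing credit, keeping tied cells of the same row together. Take the longest initial segment with total credit at most $(1-\epsilon/2)\log B$. At most one row has some, but not all, of its cells of largest credit in this segment. Remove the cells of that row, and call the result $H$.

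A row wholly in $H$ has cost equal to the sum of its credits. In any other row, the cells in $H$ have less than the row's largest credit, so their credits equal $\vartheta_{jl}^2/2$. Hence $\mathrm{cost}(H)\le(1-\epsilon/2)\log B$, and Lemma 3 applies to the list built from $H$. By Lemma 1(d) and $K=o(m_1)$, the set $F$ contains at least $(f_B-\epsilon/2-o(1))m_1$ alternatives.

Let $R$ be valid, and fix $\nu>1$. If $|R|>\nu s$, the false discovery proportion is at least $1-1/\nu$. This event therefore has probability at most $\alpha/(1-1/\nu)$. On its complement, Lemma 3 with $D=R$ gives $|R\cap F|=o_P(s)$, and so
$$|R\cap\Omega_1|\le(1-f_B+\epsilon/2+o_P(1))m_1.$$
Letting $\nu\to\infty$ proves (b).

(c) By (b), the optimal sensitivity is at most $1-f_B+\epsilon+\alpha f_B+o(1)$ for every $\epsilon\in(0,1)$. Conversely, fix $\alpha'\in(0,\alpha)$. Reject everything with probability $\alpha-\alpha'$, and otherwise run Algorithm 1 at level $\alpha'$. This is valid, and by (a) its sensitivity is at least $1-(1-\alpha+\alpha')f_B-o(1)$. Let $\alpha'\to0$. ∎

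**Proof of Theorem 3.** (a) Condition on the helpful pair. We first show that
$$\mathrm P(\delta n/4\le\hat k\le2n)\to1. \tag{6}$$

By Lemma 1(a) and $K\ge2$, a node outside $\Sigma$ has $Z_S\ge\log(N/k)$ with probability at most $4e^{-4}k/N$. If $\hat k=k>2n$, at least $k/2$ such nodes pass this threshold. By the binomial Chernoff bound, this has probability at most $(8e^{-3})^{k/2}$. The sum over $k>2n$ tends to zero.

In the other direction, $G\ge\delta nKx$ implies that at least $\delta n/2$ signal nodes have $\sum_{i\in S}x_i\ge\lambda+\delta Kx/2$. By Lemma 1(b), all but $o_P(n)$ of them have
$$Z_S\ge\lambda+\delta Kx/4-2K\ge\lambda+\log(4/\delta).$$
Thus $k=\lceil\delta n/4\rceil$ qualifies with probability tending to one, which proves (6).

On the event in (6), we have $\hat h=\lambda+O(1)$ and
$$\Psi\le2n+n(K+1)+\frac{2n}N\sum_{S\cap\Sigma=\emptyset}2^Ke^{Z_S}.$$
The last term has mean at most $2n(4e^{-2})^K\le2n$. Hence $\Psi=O_P(s)$ and $W=(1+o_P(1))\log B/(1-\eta)$. By (3), $\sum_{i\notin\Sigma}\hat a_i\le\Delta+\Psi=O_P(s)$. Applying Lemma 1(b,c) in each signal node, we conclude that
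$$\sum_{i=1}^m|\hat a_i-a_i|=o_P(G). \tag{7}$$
It follows that $\sum_iu_i\to(1-\eta)\alpha/\varphi$ and $q\to\min\{1,(1-\eta)^2\alpha/\varphi\}$ in probability.

Put $\gamma_0=\alpha\bar a/W=O_P(1/s)$. By (7), $\sum_i(u_i\wedge\gamma_0)=(1-o_P(1))\sum_iu_i$, which exceeds $q$ with probability tending to one. In that case $\gamma\le\gamma_0$. So $q-\gamma$ has the same limit as $q$, and
$$\sum_{i\in\Omega_1}\rho_i\ge\sum_{i\in\Omega_1}\min(1,\hat a_i/\bar a)\ge(1-o_P(1))G/\bar a.$$
Since $G/\bar a\ge\delta s\to\infty$, Chebyshev's inequality for the independent rejections gives the first claim.

Suppose now that all alternatives have credit $G/m_1$ and that $\varphi<(1-\eta)\alpha$. By (7), for some fixed $c>0$, all but $o_P(m_1)$ alternatives have $u_i\ge(1+c)/m_1$. With probability tending to one, $k=\lceil m_1/(1+c)\rceil$ qualifies in the step-up rule, and all of these alternatives are rejected.

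(b) Fix $0<\varphi'<\min(\varphi,1)$. Put each row in $J$ independently with probability $\varphi'$. Build the list from $H=J\times[K]$, and include $J$ in $\mathcal S$. The cost of $H$ has mean $\varphi'G$ and variance at most $KxG=o(G^2)$. So the hypothesis of Lemma 3 holds with probability tending to one. The ratio in that lemma is at most one, so its conclusion also holds after averaging over $J$.

Given $(\mathcal S,T)$, draw $\omega'=(b',\iota'|_J)$ from the conditional law of $\omega$, independently of $\omega$. This selection rule is the likelihood encoder of Song et al. (2016). Let $R$ and $R'$ be the outputs of a valid procedure on $(T,t_b)$ and $(T,t_{b'})$ respectively.

Given $(\mathcal S,\omega)$, the means and the list are fixed, and $b'$ is a randomized function of $T$. This is a hidden search, so $R'$ has FDR at most $\alpha$. All alternatives lie in $U\cup F$. Hence, for any fixed $\epsilon'>0$,
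$$\alpha\ge\mathrm E\Big[\frac{|R'\setminus U|-|R'\cap F|}{|R'|};\ |R'|\ge\epsilon's\Big].$$
By Lemma 3 with $D=R'$, the term containing $F$ contributes $o(1)$. Moreover, $(\mathcal S,T,\omega')$ and $(\mathcal S,T,\omega)$ have the same law, and so do $(U,R')$ and $(U,R)$. Therefore
$$\mathrm E\Big[\frac{|R\setminus U|}{|R|};\ |R|\ge\epsilon's\Big]\le\alpha+o(1). \tag{8}$$

The law of $(t_b,\iota,T,R)$ is the same for every $J$, so this tuple is independent of $J$. Given the tuple, each hypothesis lies outside $U$ with probability at least $\varphi'$. The left side of (8) is thus at least $\varphi'\,\mathrm P(|R|\ge\epsilon's)$. Take $\epsilon'=\epsilon\delta$, and let $\varphi'\uparrow\min(\varphi,1)$.

(c) Both upper bounds follow from (b). If $\varphi\ge1$, they are attained by rejecting everything with probability $\alpha$. If $\varphi<1$, use (a) and Theorem 1(b), and let $\eta\to0$. Here $G/\bar a\ge\delta m_1$ in general, and $G/\bar a=m_1$ when the credits are equal. ∎

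### A.2 Proofs of lemmas

**Proof of Lemma 1.** (a) The function $y-2\log(1+y)$ is convex and vanishes at zero, so its positive part is nondecreasing on $[0,\infty)$. A null $y_i$ is stochastically at most a standard exponential variable. Hence $\mathrm Ee^{z_i}\le1+\int_0^\infty(1+y)^{-2}dy=2$.

(b) Gaussian tail bounds give $|y_i-(T_i)_+^2/2|\le C(1+|T_i|)$ for an absolute constant $C$. Also $0\le y_i-z_i\le2\log(1+y_i)$. For $\theta_i\ge0$, both $\mathrm E|z_i-x_i|$ and $\mathrm E|T_i^2/2-x_i|$ are therefore $O(1+\theta_i)$. Sum over $\Sigma$ and apply Markov's inequality.

(c) Let $w$ and $w'$ be the two caps, and put $d=\|v-v'\|_1$. Then $\|v\wedge w-v'\wedge w\|_1\le d$. The vectors $v'\wedge w$ and $v'\wedge w'$ are ordered coordinatewise, so their distance is the difference of their sums. This difference is at most $d+(d+|h-h'|)$.

(d) From a set $D$ attaining $f(\xi)$, keep the $\lfloor c|D|\rfloor$ members of smallest credit. ∎

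**Proof of Lemma 2.** We show by induction that the values of $p_i$ with $i\notin A_\ell$ form an upper interval of $(0,1)$, on which $A_\ell$ is constant. This is clear for $\ell=0$.

Suppose that it holds for $\ell-1$, and restrict $p_i$ to that interval. The gain of a candidate covering $i$ is $z_i$ plus a constant. The gain of any other candidate is constant. So, with ties broken in a fixed order, the best candidate of each kind does not depend on $p_i$.

By Lemma 1(a), the candidate covering $i$ wins on a lower subinterval, and the other wins on the remaining upper subinterval. This completes the induction. The lower subinterval is the one in the statement. It lies to the right of the entry intervals of earlier rounds, so its right endpoint is $c_{i\ell}$. ∎

**Proof of Lemma 3.** We use the planting argument of Achlioptas and Coja-Oghlan (2008), in the Bayesian form of Mossel et al. (2022); see also Lee et al. (2025).

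Let $\pi_i=\mathrm P(i\in F\mid\mathcal S,T)$, and let $F'$ be a conditionally independent copy of $F$ given $(\mathcal S,T)$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathrm E\frac{|D\cap F|}{\sqrt{|D|\vee1}}=\mathrm E\frac{\sum_{i\in D}\pi_i}{\sqrt{|D|\vee1}}\le\Big(\mathrm E\sum_i\pi_i^2\Big)^{1/2}=\big(\mathrm E|F\cap F'|\big)^{1/2}.$$
Since $|F|\le s$, it suffices to show that $\mathrm P(|F\cap F'|\ge\epsilon s)\to0$ for each $\epsilon>0$.

For each possible value $\omega'=(b',\iota'|_J)$ of $\omega$, put
$$\Lambda(\omega')=\prod_{i\in F(\omega')}\exp\{\theta_i(\omega')T_i-\theta_i(\omega')^2/2\}.$$
Let $\bar\Lambda$ be the uniform average of $\Lambda(\omega')$. Let $\Lambda_\epsilon$ be the uniform average of $\Lambda(\omega')1\{|F(\omega')\cap F|\ge\epsilon s\}$. Bayes' rule gives
$$\mathrm P(|F\cap F'|\ge\epsilon s)=\mathrm E(\Lambda_\epsilon/\bar\Lambda),\qquad \Lambda_\epsilon/\bar\Lambda\le1.$$
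Given $\mathcal S$, the variable $\bar\Lambda$ is the density of the law of $T$ with respect to the law in which only $U$ carries signal. Hence $\mathrm P(\bar\Lambda\le v)\le v$ for every $v>0$. It remains to show that $\Lambda_\epsilon\to0$ in probability.

Condition on step 1 of the construction, on $\omega$, on $t_b$ and on $(T_i)_{i\in F}$. The other trees remain independent uniform completions. Independently of them, the statistics outside $\Sigma$ remain independent standard Gaussians. In $\Lambda(\omega')$, each factor with $i\notin F$ has mean one, and each factor with $i\in F$ is at most $e^{T_i^2/2}$. Put $\mathcal E=\sum_{i\in F}|T_i^2/2-x_i|$, which is $o_P(sx)$ by Lemma 1(b). We split the conditional mean of $\Lambda_\epsilon$ into two parts.

*Terms with $b'=b$.* These have total weight $1/B$. The set $F(\omega')\cap F$ consists of the hypotheses in cells of $H$ outside the rows $J$, together with the nodes indexed by $\iota(J)\cap\iota'(J)$. Any $k$ given indices of $\iota(J)$ all lie in $\iota'(J)$ with probability at most
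$$\Big(\frac{|J|}{N-n+|J|}\Big)^k\le e^{-\lambda k}.$$
Summing over subsets of $\iota(J)$ produces a factor $1+\exp(\sum_{i\in S}T_i^2/2-\lambda)$ for each corresponding node $S$. Since $1+e^v\le e^{1+v_+}$, these terms contribute at most
$$\exp\{-\log B+\mathrm{cost}(H)+n+\mathcal E\}\le\exp\{-cG+o_P(G)\}.$$

*Terms with $b'\ne b$.* Now $F(\omega')$ is a uniform subset of $[m]\setminus U$ of size $|H|$. It contains any $k$ given hypotheses with probability at most
$$\Big(\frac{|H|}{m-s+|H|}\Big)^k\le e^{-\lambda k}.$$
Since $x_i\le(1-\delta)\lambda$, these terms contribute at most
$$\sum_{A\subset F,\ |A|\ge\epsilon s}\exp\Big\{\sum_{i\in A}(T_i^2/2-\lambda)\Big\}\le\exp\{s-\epsilon\delta\lambda s+\mathcal E\}.$$

Both bounds tend to zero in probability, the second because $\lambda\ge x\to\infty$. The conditional Markov inequality gives $\Lambda_\epsilon\to0$ in probability. All bounds are uniform in $H$, and none involves $D$. ∎
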